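\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}

\title{The optimality radius and the intrinsic evaluation complexity\\
of high-order nonconvex minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate minimizers of order $q$ are defined by asking that the Taylor
expansion of degree $q$ decrease little on a ball, whose radius is left to the
algorithm. We ask how large this radius can be made, and what it costs. For
$q\geq3$, we find the largest radius that can be guaranteed, including its
constant. We then show that, with $p\geq q$ Lipschitz continuous derivatives
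and $K$ evaluations, the smallest Taylor decrease that an algorithm can
guarantee on a ball of radius $\delta$, in arbitrary dimension, is of order
$K^{-p/(p+1)}\delta+\delta^{q+1}$. This holds for all orders $3\leq q\leq p$
and all radii $\delta\leq 1$ at once, and the lower bound covers all randomized
algorithms. It follows that the weak minimizers of Cartis, Gould and Toint cost
$\Theta(\epsilon^{-(p+1)/p})$ evaluations at a radius of the best possible
order, instead of the known $O(\epsilon^{-(p+1)/(p-q+1)})$, and that their
strong minimizers cost $\Theta(\epsilon^{-q(p+1)/p})$. The same complexities
hold for $q=2$ under simple bounds. For $p\geq 3$, such inexpensive constraints
therefore make strong second-order minimizers strictly harder to find.
\end{abstract}

\section{Introduction}

The cost of finding a point where a smooth nonconvex function has gradient of
norm at most $\epsilon$ is well understood in high dimension. Cubic
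regularization needs $O(\epsilon^{-3/2})$ evaluations \cite{NP}, and
regularized models of degree $p$ need $O(\epsilon^{-(p+1)/p})$ \cite{BGMST}.
Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that no algorithm does
better. Lower bounds have since been obtained for second-order points
\cite{ACDFSS}, and for first-order oracles under higher-order smoothness
\cite{Zhou,Zhang}.

Beyond order two, less is known. Third-order points were studied in \cite{AG}.
Cartis, Gould and Toint \cite{CGTbeyond} proposed measuring optimality of any
order $q$ by $\phi_{f,q}^\delta(x)$, the largest decrease of the $q$-th Taylor
expansion over feasible steps of length at most $\delta$. In \cite{CGTsharp}
they showed that a regularization algorithm makes this measure $O(\epsilon\delta)$,
for some $\delta\in(0,1]$, within $O(\epsilon^{-(p+1)/(p-q+1)})$ evaluations.
The feasible set may be any closed set that is inexpensive to handle. In
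\cite{CGTstrong} they named such points \emph{weak} minimizers, and observed
that a very small $\delta$ lets even a maximizer qualify. They then proved a
bound of $O(\epsilon^{-q(p+1)/p})$ for \emph{strong} minimizers, whose
tolerance at order $j$ is proportional to $\epsilon\delta^j$. A general account
of the subject is given in \cite{CGTbook}.

Both bounds are sharp in the sense that the algorithms concerned, with
particular choices of the radius, can be that slow. This does not tell us what
the problems themselves cost. The radius is an output of the computation, and a
better algorithm might choose it, and the point, quite differently. A larger
radius brings a larger tolerance, so it might even be cheaper. We are thus led
to ask: \emph{how large an optimality radius can be guaranteed, and how many
evaluations does the best algorithm need when it is free to choose the radius?}

{\bf Contributions.} We show that, for $q\geq3$, there are smooth functions on
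which $\phi_{f,q}^\delta$ is essentially as large as the bound on the Taylor
remainder, at every point and for every $\delta\leq1$. This determines the
largest guaranteed radius. We then prove matching upper and lower bounds on the
whole function $(q,\delta)\mapsto\phi_{f,q}^\delta(x)$ attainable with $K$
evaluations. For $3\leq q\leq p$ they yield the following orders, which are
optimal among all randomized algorithms.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
\hline
rule & test & radius & evaluations\\
\hline
weak & $\phi_{f,q}^\delta(x)\leq\epsilon\delta$
 & $\epsilon^{1/q}$ & $\epsilon^{-(p+1)/p}$\\
strong & $\phi_{f,q}^\delta(x)\leq\epsilon\delta^q$
 & $\epsilon$ & $\epsilon^{-q(p+1)/p}$\\
full-degree & $\phi_{f,p}^\delta(x)\leq\epsilon\delta^q$
 & $\epsilon^{1/(p-q+1)}$ & $\epsilon^{-(p+1)/(p-q+1)}$\\
\hline
\end{tabular}
\end{center}
Thus the exponent of \cite{CGTsharp} is not the price of weak minimizers, whose
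exponent does not depend on $q$. It is the exact price of the third rule. The
exponent of \cite{CGTstrong} cannot be improved when the tolerances of all
orders are equal, and we improve that bound to an optimal one when they differ.
We know of no earlier algorithm-independent lower bound for these notions with
$q\geq3$, apart from those inherited from conditions of order one or two.

Our upper bound uses the regularized models of \cite{BGMST,CGTsharp} and
refines the analysis of \cite{CGTstrong}, where a radius of order $\epsilon$ is
already obtained for the strong rule. Our lower bound uses the hard function of
\cite{CDHS} as a black box. The main new ingredient is the construction of
functions on which no point admits a large radius.

Section~\ref{rules-s} defines the stopping rules and finds their largest
radius. Section~\ref{upper-s} proves the upper bound. Section~\ref{second-s}
treats the special features of order two. Section~\ref{lower-s} proves the
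lower bound and derives the table, and Section~\ref{concl-s} concludes.

{\bf Notation.} Norms of vectors are Euclidean, and a symmetric tensor $S$ of
order $j$ has norm $\|S\|=\max_{\|v\|=1}|S[v]^j|$. We write $L_j(f)$ for the
Lipschitz constant of $\nabla^jf$ on $\R^n$. ``Smooth'' means infinitely
differentiable.

\section{High-order stopping rules and the largest optimality radius}
\label{rules-s}

We consider minimizing a $p$ times continuously differentiable function
$f:\R^n\to\R$, with $p\geq2$, over a closed set $\calF$, starting from
$x_0\in\calF$. For $L,\Delta>0$, let $\calP_p(L,\Delta)$ be the class of all
such problems, in all dimensions, for which
\begin{equation}\label{class}
L_j(f)\leq L\quad(j=1,\ldots,p)\qquad\text{and}\qquad
f(x_0)-\inf_{\calF}f\leq\Delta .
\end{equation}
Lipschitz continuity at every order is also assumed in \cite{CGTstrong}.
Corollary~\ref{infinite-c} shows what happens without it.

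Let $T_{f,j}(x,d)=\sum_{i=0}^j\nabla^if(x)[d]^i/i!$. We use the standard
estimates \cite[Lemma~3.1]{CGTstrong}
\begin{equation}\label{taylor}
|f(x+d)-T_{f,j}(x,d)|\leq\frac{L_j(f)}{(j+1)!}\|d\|^{j+1},\qquad
\|\nabla f(x+d)-\nabla_dT_{f,j}(x,d)\|\leq\frac{L_j(f)}{j!}\|d\|^j .
\end{equation}
For $x\in\calF$ and $\delta>0$, the measure of \cite{CGTbeyond,CGTsharp} is
\[
\phi_{f,j}^\delta(x)=f(x)-\min\{T_{f,j}(x,d):\ x+d\in\calF,\ \|d\|\leq\delta\}.
\]
Given an integer $q\leq p$ and a real $\nu\in[1,q]$, we study the rule
\begin{equation}\label{rule}
\phi_{f,q}^\delta(x)\leq\epsilon\,\delta^\nu\quad\text{for some }\delta\in(0,1].
\end{equation}
The weak rule of \cite{CGTsharp} has right-hand side
$\epsilon\sum_{i=1}^q\delta^i/i!$, which lies between $\epsilon\delta$ and
$2\epsilon\delta$. Up to a factor two in $\epsilon$, it is the case $\nu=1$.
A strong minimizer \cite{CGTstrong} satisfies
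\begin{equation}\label{strong}
\phi_{f,j}^{\delta_j}(x)\leq\epsilon_j\,\frac{\delta_j^j}{j!}
\quad\text{for some }\delta_j\in(0,1]\qquad(j=1,\ldots,q).
\end{equation}

An algorithm is given $\calF$, $x_0$ and all parameters. One evaluation returns
$f$ and its first $p$ derivatives at any chosen point of $\R^n$. Randomization
and all other computations are free, and the output is a feasible point. The
\emph{complexity} of a rule on a class is the least $K$ such that some
algorithm using at most $K$ evaluations satisfies the rule, with probability at
least $1/2$, on every problem in the class.

We shall use three elementary facts.
\begin{enumerate}
\item The measure is nondecreasing in $\delta$. If $\calF=\R^n$ and
$f=\alpha F(\cdot/r)$ with $\alpha,r>0$, then
\begin{equation}\label{scale}
\phi_{f,j}^\delta(x)=\alpha\,\phi_{F,j}^{\delta/r}(x/r),\qquad
L_j(f)=\alpha r^{-(j+1)}L_j(F).
\end{equation}
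\item Let $f(x,y)=f_1(x)+f_2(y)$ with $f_1,f_2$ smooth, and let $\calF$ be a
product set. Then
\begin{equation}\label{sum}
\phi_{f,j}^\delta(x,y)\geq\max\big[\phi_{f_1,j}^\delta(x),\phi_{f_2,j}^\delta(y)\big],
\qquad L_j(f)\leq\max[L_j(f_1),L_j(f_2)].
\end{equation}
For the first inequality, move in one block only. For the second, apply
$\nabla^{j+1}f$ to a unit vector $(v,w)$ and use
$\|v\|^{j+1}+\|w\|^{j+1}\leq1$.
\item Let $\calF=\R^n$, $L_i(f)\leq M$ for $1\leq i<j$, and
$\|\nabla f(x)\|\geq\gamma$ with $0<\gamma\leq M$. A steepest-descent step of
length $t\leq1$ changes $T_{f,j}$ by at most $-\gamma t+Mt^2$. Hence
\begin{equation}\label{grad}
\phi_{f,j}^\delta(x)\geq\frac\gamma2\min\Big[\delta,\frac{\gamma}{2M}\Big].
\end{equation}
\end{enumerate}

At an unconstrained minimizer, $\phi_{f,1}^\delta$ and $\phi_{f,2}^\delta$
vanish for every $\delta$. Our first result shows that, from order three on,
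there may be no point that does appreciably better than \eqref{taylor}
guarantees.

\begin{theorem}\label{radius-t}
Let $L>0$.
\begin{enumerate}
\item[(i)] If $f$ is bounded below on $\calF$ and $L_q(f)\leq L$, then
$\inf_{x\in\calF}\phi_{f,q}^\delta(x)\leq L\delta^{q+1}/(q+1)!$ for all
$\delta>0$.
\item[(ii)] Let $q\geq3$, $\eta\in(0,1)$ and $\calF=\R^n$ with $n\geq4$. There
is a smooth $f$ that attains its minimum, has $L_q(f)\leq L$, and satisfies
\[
\phi_{f,q}^\delta(x)\geq(1-\eta)\frac{L\,\delta^{q+1}}{(q+1)!}
\quad\text{for all }x\in\R^n\text{ and all }\delta\in(0,1].
\]
For any given $p>q$, one may also make $L_p(f)$ arbitrarily small.
\end{enumerate}
\end{theorem}

Part (i) holds because \eqref{taylor} gives
$\phi_{f,q}^\delta(x)\leq f(x)-\inf_\calF f+L\delta^{q+1}/(q+1)!$. Part (ii) is
proved in the appendix. Its mechanism is visible for $q=3$ and
$h(y)=(\|y\|^2-1)^2$. Here $T_{h,3}(y,d)=h(y+d)-\|d\|^4$, so the expansion at
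each minimizer predicts that all the other minimizers are lower.

For $q\geq3$ and small $\epsilon$, the theorem identifies the critical radius
of rule \eqref{rule} on functions with $L_q(f)\leq L$ as
\begin{equation}\label{dstar}
\delta_*=\Big(\frac{(q+1)!\,\epsilon}{L}\Big)^{\frac1{q+1-\nu}} .
\end{equation}
Every radius below $\delta_*$ is admissible at some point. For any
$\delta'>\delta_*$, there is a function for which no radius in $[\delta',1]$ is
admissible at any point. Two comments follow.
\begin{enumerate}
\item For the order-$q$ test in \eqref{strong}, the critical radius is
$(q+1)\epsilon_q/L$. For $\nu=1$, \eqref{dstar} is exactly the distance at
which \cite[Theorem~2.2]{CGTsharp} truncates its guarantee on the values of
$f$.
\item If only $L_p(f)$ is controlled, as in \cite{CGTsharp}, and $3\leq q<p$,
then no positive radius can be guaranteed, since $L$ in (ii) is arbitrary.
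\end{enumerate}

\section{An upper bound for all orders and radii}\label{upper-s}

We use the AR$p$ method of \cite{BGMST,CGTsharp} with a constant regularization
parameter and exact subproblem solutions. Like the algorithm in
\cite{CGTsharp}, it is conceptual: only evaluations are counted.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 3.1: Regularization with a budget of $K$ evaluations}
\begin{description}
\item[Step 1: Iterations.] For $k=0,\ldots,K-1$, evaluate $f$ and its first $p$
derivatives at $x_k$. Let $s_k$ be a global minimizer of
\[
m_k(s)=T_{f,p}(x_k,s)+\frac{2L}{(p+1)!}\|s\|^{p+1}
\]
subject to $x_k+s\in\calF$, and set $x_{k+1}=x_k+s_k$.
\item[Step 2: Output.] Return $\hat x=x_{k+1}$ for an index $k$ minimizing
$\|s_k\|$.
\end{description}}}
\end{center}

The steps exist because $m_k$ is coercive and $\calF$ is closed. Neither the
order $q$ nor the radius appears in the algorithm. The next lemma shows that a
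short step ends at a point satisfying a local form of Ekeland's variational
inequality \cite{Ekeland}.

\begin{lemma}\label{ekeland-l}
If $L_p(f)\leq L$ and $x_{k+1}+d\in\calF$, then
\[
f(x_{k+1}+d)\geq f(x_{k+1})-3L\big(\|s_k\|^p\|d\|+\|d\|^{p+1}\big).
\]
\end{lemma}

\begin{proof}
Let $e(s)=m_k(s)-f(x_k+s)$. By \eqref{taylor},
$\|\nabla e(s)\|\leq3L\|s\|^p/p!$. Since $m_k(s_k+d)\geq m_k(s_k)$,
\[
f(x_{k+1})-f(x_{k+1}+d)\leq e(s_k+d)-e(s_k)
\leq\frac{3L}{p!}(\|s_k\|+\|d\|)^p\|d\| .
\]
Now use $(a+b)^p\leq2^{p-1}(a^p+b^p)$ and $2^{p-1}\leq p!$.
\end{proof}

Both of our complexity bounds are expressed in terms of the length
\begin{equation}\label{rK}
r_K=\Big(\frac{\Delta}{LK}\Big)^{\frac1{p+1}} .
\end{equation}

\begin{theorem}\label{upper-t}
Let $\kappa_u=3(p+1)!$. On every problem in $\calP_p(L,\Delta)$, the output of
Algorithm~3.1 satisfies, for all $j\in\{1,\ldots,p\}$ and all $\delta\in(0,1]$,
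\begin{equation}\label{upper}
\phi_{f,j}^\delta(\hat x)
\leq\kappa_uLr_K^p\,\delta+3L\delta^{p+1}+\frac{L\,\delta^{j+1}}{(j+1)!}
\leq\kappa_uL\big(r_K^p\,\delta+\delta^{j+1}\big).
\end{equation}
\end{theorem}

\begin{proof}
From \eqref{taylor} and $m_k(s_k)\leq m_k(0)$ we get
$f(x_{k+1})\leq f(x_k)-L\|s_k\|^{p+1}/(p+1)!$. Summing over $k$ shows that the
shortest step has $\|s_k\|^{p+1}\leq(p+1)!\,r_K^{p+1}$, and hence
$\|s_k\|^p\leq(p+1)!\,r_K^p$. Insert this in Lemma~\ref{ekeland-l}, and replace
$f(\hat x+d)$ by $T_{f,j}(\hat x,d)$ using \eqref{taylor}.
\end{proof}

\section{Second-order minimizers under bound constraints}\label{second-s}

Without constraints, order two is exceptional. The radius $\delta=1$ is always
available, and $\phi_{f,2}^1(x)\leq\epsilon$ can be reached in
$O(\epsilon^{-(p+1)/(p-1)})$ evaluations \cite[Section~4]{CGTsharp}. An example
in \cite[Section~3]{CGTstrong} shows that a bound constraint can restrict the
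radius at a minimizer. We need a function that restricts it at every feasible
point and over a long range of scales.

\begin{lemma}\label{box-l}
For every integer $I\geq1$ there is a smooth $g:\R^I\to\R$, minimized over
$\calF=[0,1]^I$ at the origin, such that each $L_j(g)$ is bounded independently
of $I$ and
\[
\phi_{g,2}^\delta(z)\geq\delta^3/1536\quad\text{for all }z\in[0,1]^I
\text{ and all }\delta\in[2^{-I},1].
\]
\end{lemma}

\begin{proof}
For $0<a\leq1/8$, consider the increasing function $g_a(t)=(t-a)^3+a^2t$ on
$[0,1]$. With $u=t-a$,
\[
T_{g_a,2}(t,d)-g_a(t)=(3u^2+a^2)d+3ud^2 .
\]
If $t\leq a/2$, the step $d=4a$ is feasible and this expression is at most
$16a^3-24a^3$. If $t\geq a/2$, the step $d=-a/2$ is feasible and the expression
equals $-\frac32a(u-\frac a4)^2-\frac{13}{32}a^3$. Therefore
$\phi_{g_a,2}^{4a}(t)\geq a^3/3$ on $[0,1]$.

Fix a smooth, compactly supported $\zeta$ equal to one near $[0,1]$, and put
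\[
g(z)=\sum_{i=1}^I\zeta(z_i)\,g_{a_i}(z_i),\qquad a_i=2^{-i-2}.
\]
The bounds on $L_j(g)$ follow from \eqref{sum}. Given $\delta\in[2^{-I},1]$,
choose $i$ with $4a_i\leq\delta\leq8a_i$. Then \eqref{sum} gives
$\phi_{g,2}^\delta(z)\geq a_i^3/3\geq\delta^3/1536$.
\end{proof}

\section{A matching lower bound for all algorithms}\label{lower-s}

We now show that both terms on the right of \eqref{upper} are necessary. Each
comes from its own block of variables. One block rules out large radii at every
point. At the remaining radii the test forces a small gradient, which the other
block makes expensive.

\subsection{A curved valley in two variables}

The functions of Theorem~\ref{radius-t} treat one order at a time, and their
low-order derivatives are unbounded. If the exact constant is not required, a
single bivariate function treats all orders and fits \eqref{class}. It has a
curved valley, like the classical example of Peano recalled in
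\cite[Section~5.2]{CGTsharp}.

\begin{lemma}\label{valley-l}
Let $p\geq3$. There are $\kappa_h>0$ and a smooth $h:\R^2\to[0,\infty)$, with
$h(0)=0$ and $L_j(h)<\infty$ for all $j\geq1$, such that
\[
\phi_{h,j}^\delta(y)\geq\kappa_h\delta^{j+1}\quad
\text{for all }y\in\R^2,\ \delta\in(0,1]\text{ and }j\in\{3,\ldots,p\}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be smooth and compactly supported, with
$\pi(t)=\sum_{i=2}^{p-1}t^i$ near zero. Let $u$ and $v$ be smooth even
functions, equal near zero to $t^2$ and $t^{2p}$ respectively. Choose them with
derivatives that are positive for $t>0$ and constant for large $t$. Define
\[
h(y)=u\big(y_2-\pi(y_1)\big)+v(y_1),
\]
so that $h(y)=(y_2-\pi(y_1))^2+y_1^{2p}$ near the origin. All derivatives of
$h$ of positive order are bounded. Since $\nabla h=(v'-\pi'u',u')$ and $\pi'$
is bounded, $\|\nabla h\|$ is bounded away from zero outside each neighbourhood
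of the origin. By \eqref{grad}, it is therefore enough to prove the claim in
one such neighbourhood, for each fixed $j$.

Consider the steps $d(t)=\big(t,\ \pi(y_1+t)-\pi(y_1)\big)$, which leave
$y_2-\pi(y_1)$ unchanged. For $t\neq0$, write
\[
h(y+d(t))-T_{h,j}(y,d(t))=b(y,t)\,t^{j+1}.
\]
As $(y,t)\to0$ we have $d(t)/t\to(1,0)$. By Lagrange's form of the remainder,
$b(y,t)$ then tends to the Taylor coefficient of $t^{j+1}$ in
$h(t,0)=\pi(t)^2+t^{2p}$. This coefficient is $j-2$. So there is
$\varrho\in(0,1]$ such that, for $\|y\|\leq\varrho$ and $0<|t|\leq\varrho$, we
have $\|d(t)\|\leq2|t|$, $\frac12\leq b(y,t)\leq p$ and
\[
D(t):=T_{h,j}(y,d(t))-h(y)=(y_1+t)^{2p}-y_1^{2p}-b(y,t)\,t^{j+1}.
\]
Put $B=p\,4^p$, $\theta=1/(8B)$ and $\tau=\frac12\min[\varrho,\theta]\,\delta$.
Every $d(t)$ with $|t|\leq\tau$ has length at most $\delta$. There are two
cases.

Suppose first that $|y_1|^{2p-1}\leq\theta\tau^j$. The mean-value theorem,
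$2p\geq j+2$ and $\tau\leq\theta$ give
\[
D(\tau)\leq B\big(|y_1|^{2p-1}\tau+\tau^{2p}\big)-\tfrac12\tau^{j+1}
\leq\big(2B\theta-\tfrac12\big)\tau^{j+1}=-\tfrac14\tau^{j+1}.
\]

Suppose next that $|y_1|^{2p-1}>\theta\tau^j$. Since
$\theta\tau^j\geq(\theta\tau)^{2p-1}$, we have $|y_1|>\theta\tau$. Take
$t=-\operatorname{sign}(y_1)\,\theta\tau$. Then
$(y_1+t)^{2p}\leq|y_1|^{2p-1}(|y_1|-\theta\tau)$, and so
\[
D(t)\leq-\theta^2\tau^{j+1}+p\,\theta^{j+1}\tau^{j+1}
\leq-\tfrac12\theta^2\tau^{j+1}.
\]
In both cases $\phi_{h,j}^\delta(y)\geq\frac12\theta^2\tau^{j+1}$, which is a
fixed positive multiple of $\delta^{j+1}$.
\end{proof}

Two variables are necessary. At a minimizer of a smooth univariate function,
the first nonzero derivative, if there is one, is positive and of even order.
The measure then vanishes for all small $\delta$.

\subsection{Slow decrease of the optimality measure}

The second block is provided by the following published result.

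\begin{theorem}[Carmon, Duchi, Hinder and Sidford {\cite[Lemmas~5 and~6]{CDHS}}]
\label{cdhs-t}
There are constants $\ell_1,\ell_2,\ldots$ with the following property. For
every integer $N\geq2$ there are a dimension $m=O(N^2\log N)$ and a random
smooth function $F:\R^m\to\R$ such that
\begin{enumerate}
\item[(i)] $F(0)-\inf F\leq12N$, and $L_j(F)\leq\ell_j$ for all $j\geq1$;
\item[(ii)] for any randomized algorithm that receives the value and all
derivatives of $F$ at the points it generates, with probability at least $3/4$
its first $N$ points all satisfy $\|\nabla F\|>1/2$.
\end{enumerate}
\end{theorem}

We can now prove the converse of Theorem~\ref{upper-t}.

\begin{theorem}\label{lower-t}
There is $\kappa_l>0$, depending only on $p$, such that the following holds for
every integer $K\geq\Delta/L$ and every algorithm using at most $K$
evaluations.
\begin{enumerate}
\item[(i)] There is an unconstrained problem in $\calP_p(L,\Delta)$ on which,
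with probability at least $3/4$, the output $\hat x$ satisfies, for all
$\delta\in(0,1]$ simultaneously,
\begin{align}
\phi_{f,1}^\delta(\hat x)&\geq\kappa_lL\,r_K^p\,\delta,\label{lower1}\\
\phi_{f,j}^\delta(\hat x)&\geq\kappa_lL\big(r_K^p\,\delta+\delta^{j+1}\big)
\qquad(j=3,\ldots,p).\label{lower}
\end{align}
\item[(ii)] There is a bound-constrained problem in $\calP_p(L,\Delta)$ for
which the same is true, with \eqref{lower} also holding for $j=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r=r_K\leq1$. Take $F$ from Theorem~\ref{cdhs-t} with $N=K+1$. Take $h$
from Lemma~\ref{valley-l}, or $h=0$ if $p=2$. Take $g$ from Lemma~\ref{box-l},
with $2^{-I}\leq r^{p/2}$. Choose $M\geq24$, depending only on $p$, that bounds
$\ell_j$, $L_j(h)$ and $L_j(g)$ for $j\leq p$. For (ii), define
\begin{equation}\label{hard}
f(\xi,y,z)=\frac LM\Big[r^{p+1}F(\xi/r)+h(y)+g(z)\Big],\qquad
\calF=\R^m\times\R^2\times[0,1]^I,\qquad x_0=0 .
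\end{equation}
For (i), omit the block $z$.

By \eqref{scale}, \eqref{sum} and $r\leq1$, we have $L_j(f)\leq L$ for
$j\leq p$. The last two blocks start at their minimizers, so
\[
f(x_0)-\inf_\calF f\leq\frac LM\,r^{p+1}\,12(K+1)\leq\Delta .
\]
The problem therefore belongs to $\calP_p(L,\Delta)$.

An evaluation of $f$ can be simulated by one evaluation of $F$. Counting the
output as point number $K+1$, Theorem~\ref{cdhs-t} shows that its first block
$\hat\xi$ satisfies $\|\nabla F(\hat\xi/r)\|>1/2$ with probability at least
$3/4$. By averaging, we may fix one realization of $F$ for which this remains
true. We work on this event. A step in the block $\xi$ gives
$\phi_{f,1}^\delta(\hat x)\geq Lr^p\delta/(2M)$, which is \eqref{lower1}. For
$j\leq p$, \eqref{scale}, \eqref{sum} and \eqref{grad} give
\begin{equation}\label{first}
\phi_{f,j}^\delta(\hat x)\geq\frac{L}{16M^2}\,r^p\min[\delta,r].
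\end{equation}

For $j\geq3$, Lemma~\ref{valley-l} and \eqref{sum} also give
$\phi_{f,j}^\delta(\hat x)\geq\kappa_hL\delta^{j+1}/M$. If $\delta\leq r$,
averaging this with \eqref{first} yields \eqref{lower}. If $\delta>r$, then
$r^p\delta\leq\delta^{p+1}\leq\delta^{j+1}$, and this bound alone yields
\eqref{lower}.

For $j=2$ in (ii), the same argument applies when $\delta\geq2^{-I}$, with
Lemma~\ref{box-l} in place of Lemma~\ref{valley-l}. When $\delta<2^{-I}$, we
have $\delta\leq r$ and $\delta^3\leq r^p\delta$, so \eqref{first} suffices.
\end{proof}

\subsection{The complexity of the stopping rules}

Theorems~\ref{upper-t} and~\ref{lower-t} hold for all radii at once, so the
complexity of a rule can be read off from them.

\begin{theorem}\label{main-t}
Fix $p$, $L$ and $\Delta$, and let the tolerances be sufficiently small. The
constants implied by $\Theta$ below depend only on $p$.
\begin{enumerate}
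\item[(i)] For $2\leq q\leq p$ and $1\leq\nu\leq q$, the complexity of rule
\eqref{rule} on $\calP_p(L,\Delta)$ is
\begin{equation}\label{main}
\Theta\bigg(\frac\Delta L\Big(\frac L\epsilon\Big)^{\frac{q}{q+1-\nu}\cdot\frac{p+1}{p}}\bigg).
\end{equation}
It is attained with a radius of order $(\epsilon/L)^{1/(q+1-\nu)}$. The lower
bound holds for unconstrained problems if $q\geq3$, and for bound-constrained
problems if $q=2$.
\item[(ii)] For $q\leq p$, the complexity of the strong rule \eqref{strong} on
$\calP_p(L,\Delta)$ is
\begin{equation}\label{mainstrong}
\Theta\bigg(\frac\Delta L\max_{1\leq j\leq q}\Big(\frac L{\epsilon_j}\Big)^{\frac{j(p+1)}{p}}\bigg).
\end{equation}
The lower bound holds for bound-constrained problems. It holds for
unconstrained ones whenever the maximum is attained at some $j\neq2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Set $\delta=(\epsilon/(2\kappa_uL))^{1/(q+1-\nu)}$ and
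$K=\lceil(\Delta/L)\,\delta^{-q(p+1)/p}\rceil$. Then $r_K^p\leq\delta^q$, and
\eqref{upper} gives
$\phi_{f,q}^\delta(\hat x)\leq2\kappa_uL\delta^{q+1}=\epsilon\delta^\nu$.

Conversely, suppose that an algorithm succeeds with probability at least $1/2$
using $K'$ evaluations. Apply Theorem~\ref{lower-t} with
$K=\max[K',\lceil\Delta/L\rceil]$. With positive probability, \eqref{rule} and
\eqref{lower} both hold. Thus some $\delta\in(0,1]$ satisfies
\[
r_K^p\,\delta+\delta^{q+1}\leq\bar\epsilon\,\delta^\nu,\qquad
\bar\epsilon=\epsilon/(\kappa_lL).
\]
The second term forces $\delta\leq\bar\epsilon^{\,1/(q+1-\nu)}$. Since
$\nu\geq1$, the first then forces
\[
r_K^p\leq\bar\epsilon\,\delta^{\nu-1}\leq\bar\epsilon^{\,q/(q+1-\nu)}.
\]
By \eqref{rK}, $K$ is at least of the order \eqref{main}. For small $\epsilon$
this exceeds $\lceil\Delta/L\rceil$, so $K=K'$.

(ii) The $j$-th test in \eqref{strong} is \eqref{rule} with $q=\nu=j$ and
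$\epsilon=\epsilon_j/j!$. The upper bound above also applies for $j=1$. Since
Algorithm~3.1 does not depend on $j$, the largest of the $q$ budgets satisfies
all the tests. The lower bounds come from (i) for $j\geq2$, and from
\eqref{lower1} for $j=1$.
\end{proof}

For $\nu>1$, control of the highest derivative alone is not enough.

\begin{corollary}\label{infinite-c}
Let $3\leq q<p$, $1<\nu\leq q$ and $\epsilon>0$. On the class of unconstrained
problems of arbitrary dimension with $L_p(f)\leq L$ and
$f(x_0)-\inf f\leq\Delta$, rule \eqref{rule} has infinite complexity. So does
rule \eqref{strong}.
\end{corollary}

\begin{proof}
Fix any $K\geq\Delta/L$. In \eqref{hard}, omit $g$ and replace $Lh/M$ by a
function from Theorem~\ref{radius-t}(ii), translated to have a minimizer at the
origin. Choose it with $\eta=1/2$, with a large constant $L'$ in place of $L$,
and with $L_p\leq L$. Any radius satisfying \eqref{rule} is then at most
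$(2(q+1)!\,\epsilon/L')^{1/(q+1-\nu)}$. On the other hand, \eqref{first} still
holds with probability at least $3/4$. Because $\nu>1$, it excludes all radii
below a positive threshold independent of $L'$. For large $L'$, no radius
remains.
\end{proof}

We add four observations.
\begin{enumerate}
\item For $\nu=1$, \eqref{main} is the cost of first-order points, whatever
$q$. If $q<p$, the first inequality in \eqref{upper} shows that, for small
$\epsilon$, any fixed fraction less than one of the radius \eqref{dstar} is
reached at this order of cost. This does not conflict with the slow example in
\cite[Section~5.2]{CGTsharp}, in which the algorithm keeps $\delta=1$. For
$q\geq2$, the starting point of that example has
$\phi_{f,q}^\delta\leq4\epsilon\delta^q$, so it already passes the weak test
with $\delta=1/4$.

\item The exponent $(p+1)/(p-q+1)$ is the case of \eqref{main} with degree $p$
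and $\nu=q$, that is, the rule $\phi_{f,p}^\delta(x)\leq\epsilon\delta^q$. At
the radius used in the proof, \eqref{taylor} gives
$f(x+d)\geq f(x)-2\epsilon\delta^q$ for all feasible $d$ with
$\|d\|\leq\delta$. This is the same type of guarantee on $f$ as the strong rule
provides. For $3\leq q<p$, it comes on a larger ball and at a lower cost.

\item The bound \eqref{mainstrong} improves the bound
$O(\max_j\epsilon_j^{-q(p+1)/p})$ of \cite{CGTstrong} when the low-order
tolerances are the smallest. For equal tolerances, it shows that the bound of
\cite{CGTstrong} is optimal among all algorithms.

\item For $q=2$ and equal tolerances, simple bounds raise the complexity of
strong minimizers from $O(\epsilon^{-(p+1)/(p-1)})$ to
$\Theta(\epsilon^{-2(p+1)/p})$. The increase is strict for $p\geq3$. The
January 2020 version of \cite{CGTstrong} states the smaller bound for every
convex feasible set, and Theorem~\ref{main-t} shows that this extension cannot
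hold for $p\geq 3$. Lemma~4.3 there uses convexity of the quadratic expansion
at a minimizer of the model. This convexity can fail at a constrained
minimizer, as $g_a$ shows at $t=0$.
\end{enumerate}

\section{Summary, comments and open questions}\label{concl-s}

From order three on, and from order two on under simple bounds, the best value
of $\phi_{f,q}^\delta$ that can be guaranteed after $K$ evaluations has order
$K^{-p/(p+1)}\delta+\delta^{q+1}$. The second term cannot be reduced by further
evaluations, and it fixes the radius. The first term then fixes the cost. This
gives the complexity of weak and of strong minimizers among all algorithms.

The lower bound relies on one radius being shared by all variables, so that a
curved valley in two of them forces a very small gradient in the others. This
suggests testing the expansion of highest available degree, as in the second
observation above, or using regions other than balls.

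Two questions remain. First, the dimension of our hard problems grows with $K$,
as in \cite{CDHS}, whereas the algorithm-specific examples of \cite{CGTsharp}
are univariate. Our unconstrained construction adds only two variables to a
hard first-order problem, but it does not determine the complexity in a fixed
dimension. Second, Lemma~\ref{box-l} uses a number of bounds that grows
logarithmically with $1/\epsilon$. We do not know the complexity of strong
second-order minimizers on a half-space or a Euclidean ball when $p\geq3$.

\appendix
\section{Proof of Theorem~\ref{radius-t}(ii)}

We may take $n=4$, since variables on which $f$ does not depend change nothing.
For each $\eta\in(0,1)$ we construct a smooth coercive $h$ and $\varrho>0$ such
that $L_j(h)<\infty$ for $j\geq q$ and
\begin{equation}\label{goal}
L_q(h)\leq(1+\eta)(q+1)!,\qquad
\phi_{h,q}^\delta(y)\geq(1-\eta)\delta^{q+1}\quad(y\in\R^4,\ 0<\delta\leq\varrho).
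\end{equation}
By \eqref{scale}, the function
\[
f=\frac{L\,\lambda^{q+1}}{(1+\eta)(q+1)!}\,h(\cdot/\lambda),\qquad\lambda\geq1/\varrho,
\]
then has the required properties with the factor $(1-\eta)/(1+\eta)$. This
suffices because $\eta$ is arbitrary. Moreover $L_p(f)=O(\lambda^{q-p})$ tends
to zero as $\lambda\to\infty$ when $p>q$.

\medskip\noindent{\bf The case $q=3$.}
Let $h(y)=(\|y\|^2-1)^2$ and $\varrho=1/2$. Then $L_3(h)=24$ and
$T_{h,3}(y,d)=h(y+d)-\|d\|^4$. It is enough to find $d$ with $\|d\|=\delta$ and
$h(y+d)\leq h(y)$. If $\|y\|\geq1/4$, take a chord of the sphere through $y$
centred at the origin. Otherwise move radially outwards.

\medskip\noindent{\bf The case $q\geq4$: construction.}
When $q$ is even, the remainder has odd degree. We therefore use a group of
rotations that has invariant forms of odd degree. Identify $\R^4$ with
$\mathbb{C}^2$, write $y=(z,w)$, and let
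$R_\theta(z,w)=(e^{i\theta}z,e^{2i\theta}w)$. With $b=1/\sqrt8$, define
\[
P(y)=(|z|^2-1)^2+|w-bz^2|^2,\qquad
Q(y)=\begin{cases}
\|y\|^{q+1}&(q\text{ odd}),\\[2pt]
\frac{3\sqrt3}2\operatorname{Im}(z^2\bar w)\,\|y\|^{q-2}&(q\text{ even}).
\end{cases}
\]
Both polynomials are invariant under $R_\theta$.

The zero set $\Gamma$ of $P$ is the orbit of $(1,b)$. The only other critical
point of $P$ is the origin. There $\partial_1^2P=-4$, where $\partial_1$ is the
derivative in $\operatorname{Re}z$. Also $\|\nabla P(y)\|\to\infty$ as
$\|y\|\to\infty$. Indeed, a bound on $\nabla_wP$ bounds $w-bz^2$, and a bound
on $\nabla_zP=4(|z|^2-1)z+O(|z|)$ then bounds $z$.

The form $Q$ is homogeneous of degree $q+1$. The maximum of $|Q|$ on the unit
sphere is one, because that of $|z|^2|w|$ is $2/(3\sqrt3)$. Hence
$\|\nabla^{q+1}Q\|=(q+1)!$. The unit tangent to $\Gamma$ at $(1,b)$, in the
direction of increasing $\theta$, is $(i\sqrt{2/3},\,i/\sqrt3)$, and $Q$ equals
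one at this vector. By invariance, the same holds all along $\Gamma$.

By continuity and compactness, we may choose $\varrho\in(0,1/8)$ with the
following two properties.
\begin{enumerate}
\item[(a)] If $\operatorname{dist}(y,\Gamma)\leq2\varrho$ and
$0<\delta\leq\varrho$, then some chord $d=R_\theta y-y$ has $\|d\|=\delta$ and
$Q(d)\geq(1-\eta)\delta^{q+1}$.
\item[(b)] If $\|y\|\leq3\varrho$, then $\partial_1^2P(y)\leq-2$.
\end{enumerate}

Let $\zeta$ be smooth, equal to one on $(-\infty,1]$ and to zero on
$[2,\infty)$. For $\Lambda\geq1$, put
$\tilde Q(y)=Q(y)\,\zeta(\Lambda^{-1}\log\|y\|)$, with $\tilde Q(0)=0$. This
function is smooth, invariant and compactly supported, and it equals $Q$ for
$\|y\|\leq2$. The derivative of order $j\geq1$ of the cutoff factor is
$O(\Lambda^{-1}\|y\|^{-j})$. Leibniz's rule therefore gives
$\|\nabla^{q+1}\tilde Q\|\leq(1+\eta)(q+1)!$ for large $\Lambda$, provided we
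take $0\leq\zeta\leq1$.

Fix such a $\Lambda$ and let $h=AP+\tilde Q$. Choose $A>0$ so large that
$\|\nabla h\|\geq3$ at distance at least $\varrho$ from $\Gamma\cup\{0\}$, and
$\partial_1^2h\leq-6$ for $\|y\|\leq3\varrho$. Since $P$ has degree $4\leq q$,
we have $L_j(h)=L_j(\tilde Q)<\infty$ for $j\geq q$. This proves the first part
of \eqref{goal}.

\medskip\noindent{\bf The case $q\geq4$: the bound on the measure.}
Let $\delta\leq\varrho$. If $\operatorname{dist}(y,\Gamma)\leq2\varrho$, take
the chord $d$ from (a). On the ball of radius two, $h$ is a polynomial of
degree $q+1$ with leading form $Q$. By invariance,
\[
T_{h,q}(y,d)=h(y+d)-Q(d)=h(y)-Q(d)\leq h(y)-(1-\eta)\delta^{q+1}.
\]
If $\|y\|\leq2\varrho$, one of the two steps of length $\delta$ in the
coordinate $\operatorname{Re}z$ decreases $h$ by at least $3\delta^2$. For
every other $y$, we have $\|\nabla h\|\geq3$ on the ball of radius $\delta$
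about $y$. Following the steepest-descent curve for arc length $\delta$ then
decreases $h$ by at least $3\delta$. In these last two cases, \eqref{taylor}
gives
\[
\phi_{h,q}^\delta(y)\geq3\delta^2-2\delta^{q+1}\geq\delta^{q+1}.
\]
This establishes \eqref{goal}.\hfill$\Box$

\end{document}
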